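# Graph-Time Convolutional Neural Networks on Changing Graphs: The Exact Price of the Temporal Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability bound for graph-time convolutional neural networks (GTCNNs) grows linearly with the temporal window $T$, which suggests that memory must be paid for with robustness. We determine how much of this cost is unavoidable when the graph perturbation may change arbitrarily at every time step. The cost depends on how the filter is implemented, and the direct recursion can amplify the error of a fixed perturbation by $\sqrt T$.

Our main theorem shows that, for norm-bounded absolute or relative perturbations, the optimal amplification is exactly **one**. Every filter bank has a causal distributed implementation whose worst-case error under time-varying perturbations is arbitrarily close to its worst-case error under fixed ones. The implementation exchanges prediction residuals, has the communication cost of the direct recursion, and computes the same output on every fixed graph. The theorem is non-asymptotic and covers directed graphs of all sizes.

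For general perturbations, such as link failures, the optimal amplification is exactly **Landau's constant** $G_T=\frac1\pi\ln T+O(1)$. An explicit linear scheme attains it, and no distributed algorithm does better, even with advance knowledge of all the graphs. Both upper bounds extend layer by layer to GTCNNs.

## 1 Introduction

Time series recorded over traffic, sensor and robot networks are coupled in space and in time. Sabbaqi and Isufi [1] capture this coupling by convolving over the product of a spatial and a temporal graph. They call the resulting architecture a graph-time convolutional neural network (GTCNN). Their stability theorem bounds the sensitivity of each filter by $2C(1+\delta T\sqrt N)$, where $N$ is the number of nodes and $T$ is the temporal window. From it they conclude that longer windows make the model less stable.

An upper bound cannot tell whether this conflict between memory and robustness is real. For a perturbation that is fixed in time, Parseval's identity separates the temporal frequencies and $T$ plays no role. The window matters when the perturbation changes, since errors made on different graphs then meet in the same output.

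On a changing graph, however, spatial and temporal shifts do not commute, so one filter has many inequivalent implementations. We optimize over all of them and find the exact cost of the window.

### 1.1 Related Works

**Stability.** The analysis in [1] extends that of graph convolutional networks in [2]. For graph recurrent networks, the bound in [3] grows quadratically with the sequence length. Space-time graph neural networks are analyzed under fixed graph perturbations in [4] and under independent random link losses in [5]. The work in [6] studies recursive graph filters on changing graphs, and [7], [8] treat spatiotemporal filters built on estimated covariances. These works bound the error of a prescribed recursion. To our knowledge, the best error achievable for a given filter has not been determined.

**Operator theory.** Aleksandrov, Nazarov and Peller [9], [10] showed that functions of two noncommuting operators, evaluated in a fixed order, fail the operator-norm Lipschitz estimates of the commuting case. Proposition 1 is an example of their type. Our positive results avoid this obstruction because the implementation adapts to the filter. The constant $G_T$ and its extremal function are due to Landau [11]. The square-root factorization behind it is also used for private counting [12].

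**Robust control and coding.** In robust control, arbitrarily fast uncertainty is characterized by constant scalings [13], [14], and arbitrarily slow uncertainty by frequency-dependent scalings [15]. The gap between the two is real for a given system. Scaling bounds are also exact for noncommuting uncertainty of unrestricted dimension [16]. The separation step in our proof belongs to this tradition.

Our observation is that a graph acts in the same way on all messages, so the nodes can build the frequency-dependent scaling into what they transmit. This closes the gap. The resulting scheme is a form of predictive coding [17]. Related ideas are the design of constant scalings through channel resources [18] and of linear encoders and decoders for noisy channels [19].

### 1.2 Contribution

- **C1) Architecture.** We introduce predictive graph-time filters. They coincide with the filters of [1] on fixed graphs and need no additional communication.
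- **C2) Exact stability.** For every filter bank and every norm-bounded perturbation model, the optimal error under time-varying perturbations equals the error under fixed ones. Predictors of order $m$ come within a factor $\sqrt{(m+T)/(m+1)}$ of it (Theorem 1).
- **C3) Two-sided relative perturbations.** In the first-order model of [1], time variation costs at most a factor two (Theorem 2).
- **C4) Fundamental limit.** For general perturbations, the optimal factor is exactly $G_T$. The lower bound needs only one failed link at a time and holds for nonlinear algorithms (Theorem 3).

Section 2 formulates the problem and Section 3 defines the architecture. Section 4 contains the stability results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Graph-Time Convolutions

A *stream* of length $n$ is a sequence $X=(X_t)_{0\le t<n}$ with $X_t\in\mathbb R^{N\times F}$, extended by zero to $t<0$. Rows are nodes and columns are features. Signals carry the Frobenius norm, with $\|X\|^2=\sum_t\|X_t\|^2$. Shift operators, perturbations and filters carry the operator norm. For a possibly nonlinear map $\Psi$ we write $\|\Psi\|=\sup_{X\ne0}\|\Psi(X)\|/\|X\|$.

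A graph shift operator is a real $N\times N$ matrix $S$, with an edge from $j$ to $i$ when $S_{ij}\neq0$. The temporal graph is the directed line, as in the experiments of [1]. A filter bank of spatial order $K\ge1$ and window $T$ is

$$[\mathcal H(S)X]_t=\sum_{k=0}^{K}\sum_{l=0}^{T-1}S^kX_{t-l}H_{kl},\qquad H_{kl}\in\mathbb R^{F\times F}.\tag{1}$$

This form includes the filters on Kronecker, Cartesian, strong and parametric products [1, Prop. 1]. The length $n$ is arbitrary throughout.

Put $H_k(z)=\sum_lH_{kl}z^l$, and let $h(z,S)$ be the map $X\mapsto\sum_kS^kXH_k(z)$ on $\mathbb C^{N\times F}$. By Parseval's identity, the error caused by a fixed change of graph is

$$d(S,\hat S):=\sup_n\|\mathcal H(\hat S)-\mathcal H(S)\|=\max_{|z|=1}\|h(z,\hat S)-h(z,S)\|.\tag{2}$$

For a matrix power series $W(z)=\sum_jW_jz^j$ and a stream $V$, we write $(V*W)_t=\sum_jV_{t-j}W_j$. Each node computes this from its own history.

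### 2.2 Implementations and Perturbations

Let $\mathbf S=(S_t)$ be a sequence of shift operators. Place a token at node $j$ in step $u$. During each step $\tau\ge u$ it may wait or cross any number of edges of $S_\tau$. If it can be at node $i$ at the end of step $t$, we call $(i,t)$ *reachable* from $(j,u)$.

**Definition 1.** An *implementation* of (1) assigns to each sequence $\mathbf S$ a map $\mathcal I[\mathbf S]$ on streams with two properties.

1. If $S_t=S$ for all $t$, then $\mathcal I[\mathbf S]=\mathcal H(S)$.
2. The output at $(i,t)$ depends on $X$ only through the entries from which $(i,t)$ is reachable.

Our lower bounds hold in this generality. Our constructions are linear and access the graph only through multiplication by the current $S_t$.

**Definition 2.** A *norm-bounded model* $\mathcal M$ is a nonempty set of triples $(S,A,B)$ of real matrices, of sizes $N\times N$, $N\times p$ and $q\times N$. The sizes may vary, the norms are uniformly bounded, and $\mathcal M$ is closed under direct sums. The admissible perturbations of a triple are

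$$\hat S=S+AEB,\qquad E\in\mathbb R^{p\times q},\quad\|E\|\le1.$$

Direct sums are disjoint unions of graphs, so the model does not limit the network size. It may be generated by one nominal graph, or contain all graphs with $\|S\|\le1$. Typical choices are:

- *Absolute perturbations:* $A=\epsilon I$ and $B=I$.
- *Relative perturbations:* $A=\epsilon I$ and $B=S$.
- *Relative perturbations of a Laplacian:* $A=\epsilon S^{1/2}$ and $B=S^{1/2}$. This covers every change of each edge weight by at most a fraction $\epsilon$.

The *static error* of the filter and the *dynamic error* of an implementation are

$$\Omega=\sup d(S,\hat S),\qquad \Omega^{\rm dyn}(\mathcal I)=\sup\|\mathcal I[\hat{\mathbf S}]-\mathcal H(S)\|.$$

The first supremum is over all triples and admissible $\hat S$. The second is over all triples, all lengths, and all sequences of admissible $\hat S_t$. The rate of change is unrestricted.

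### 2.3 Problem Motivation

The *direct recursion* shifts each snapshot over its own graph and then convolves in time, giving $Y_t=\sum_{k,l}S_{t-l}^kX_{t-l}H_{kl}$. Its stability does deteriorate with the window.

**Proposition 1.** For every $T$ there are a filter bank of window $T$ and a norm-bounded model with $\Omega\le1$ for which the direct recursion has dynamic error at least $\sqrt T$.

*Proof.* See Appendix A. ∎

Constant sequences are admissible, so every implementation has $\Omega^{\rm dyn}(\mathcal I)\ge\Omega$. We ask how close to $\Omega$ one can get.

## 3 Predictive Graph-Time Convolutional Neural Networks

### 3.1 Predictive Filters

A *predictor* of order $m$ is a real square matrix polynomial

$$W(z)=I+W_1z+\dots+W_mz^m$$

with $\det W(z)\ne0$ for $|z|\le1$. Here its size is $KF$.

At step $t$, the nodes compute signals $V_{0,t},\dots,V_{K,t}\in\mathbb R^{N\times F}$, which play the role of the shifts $S^kX_t$. Collect them as $V_t=[V_{0,t},\dots,V_{K-1,t}]$ and $V_t^+=[V_{1,t},\dots,V_{K,t}]$. From stored values, each node forms its rows of

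$$P_t=\sum_{j=1}^mV_{t-j}W_j,\qquad P_t^+=\sum_{j=1}^mV^+_{t-j}W_j.$$

Denote their blocks by $P_{k,t}$ and $P^+_{k,t}$ for $0\le k<K$. The *predictive filter* $\mathcal P_W[\mathbf S]:X\mapsto Y$ is

$$V_{0,t}=X_t,\qquad V_{k+1,t}=S_t\,(V_{k,t}+P_{k,t})-P^+_{k,t},\qquad Y_t=\sum_{k,l}V_{k,t-l}H_{kl}.\tag{3}$$

The sender subtracts the prediction $-P_{k,t}$ from its message. The receiver adds back the corresponding prediction of the aggregate. For $W=I$ we recover the direct recursion.

### 3.2 GTCNNs

A GTCNN $\Phi$ has layers $X^{(\ell)}=\sigma(\mathcal H_\ell(S)X^{(\ell-1)})$ for $\ell=1,\dots,L$. The nonlinearity $\sigma$ is pointwise and 1-Lipschitz, with $\sigma(0)=0$. The *predictive GTCNN* runs each bank through (3), with one predictor per layer.

### 3.3 Properties

**Proposition 2.** For every predictor $W$, the filter $\mathcal P_W$ is a permutation equivariant implementation of (1). Each time step takes $K$ communication rounds, with $F$ numbers per message.

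*Proof.* See Appendix A. ∎

The communication is that of the direct recursion. The overhead is local: $O(mKF)$ stored numbers per node, and $O(mK^2F^2)$ operations per node and step. Predictors can be added after training, since they change no output on a fixed graph.

## 4 Stability Analysis

### 4.1 Norm-Bounded Perturbations

**Theorem 1.** Let a filter bank of window $T$ have static error $\Omega$ in a norm-bounded model $\mathcal M$. For every $m\ge0$ and $\gamma>\Omega$, there is a predictor $W$ of order $m$ such that

$$\Omega^{\rm dyn}(\mathcal P_W)\le\rho\,\gamma,\qquad \rho=\sqrt{\frac{m+T}{m+1}}.\tag{4}$$

Consequently,

$$\inf_{\mathcal I}\Omega^{\rm dyn}(\mathcal I)=\inf_W\Omega^{\rm dyn}(\mathcal P_W)=\Omega.\tag{5}$$

*Proof.* See Appendix B. ∎

The theorem has three consequences.

1. *The window has no intrinsic cost.* By (2), $\Omega$ is the error of the worst purely spatial filter $h(z,\cdot)$. Every bound for such filters that is uniform over the model therefore holds under arbitrary time variation. No further assumption on the frequency response is needed.
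2. *Local memory buys stability.* Order $m=0$ gives $\rho=\sqrt T$, which is sharp by Proposition 1. Order $m=T$ gives $\rho<\sqrt2$, and $\rho\to1$ as $m/T\to\infty$.
3. *The design is convex.* The predictor comes from $m+T$ convex feasibility problems in a $KF\times KF$ matrix, followed by one spectral factorization. These problems are semidefinite programs when finitely many triples generate $\mathcal M$. One predictor serves the whole model, so the nodes need not know the nominal graph.

The static error allows nonsymmetric $E$. When $A=\epsilon B^\top$, restricting to symmetric $E$ leaves its first-order term in $\epsilon$ unchanged. Indeed, the first-order response to $E$ is a block of the response of two copies of the graph to $\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$.

**Corollary 1.** Suppose every layer of a GTCNN has static error less than $\gamma$, and $\|\mathcal H_\ell(S)\|\le\beta$ for all nominal $S$. There are predictors of order $m$ for which the output $\hat\Phi(X)$ on any admissible sequence satisfies

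$$\|\hat\Phi(X)-\Phi(X)\|\le\big((\beta+\rho\gamma)^L-\beta^L\big)\|X\|.\tag{6}$$

More generally, (6) holds with $\omega$ in place of $\rho\gamma$ for any linear layer implementations with error at most $\omega$.

Theorem 1 also gives a bound when there is no fixed nominal graph.

**Corollary 2.** Suppose $\|\sum_kH_k(z)\lambda^k\|\le1$ for $|z|=|\lambda|=1$. There is a predictor of order $T$ such that any two sequences with $\|S_t\|,\|\hat S_t\|\le1$ satisfy

$$\|\mathcal P_W[\hat{\mathbf S}]-\mathcal P_W[\mathbf S]\|\le6K\max_t\|\hat S_t-S_t\|.$$

*Proof of the corollaries.* See Appendix C. ∎

The filter $S^K$ shows that the factor $K$ is needed even on fixed graphs.

### 4.2 Two-Sided Relative Perturbations

The analysis in [1] is first order and uses $\hat S=S+ES+SE$. Since $E$ appears twice, this model is not of the form in Definition 2.

Let $\mathcal F$ be a nonempty family of real symmetric matrices of norm at most one, closed under direct sums. The static stability constant of the filter is

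$$\Lambda=\sup_{S\in\mathcal F}\ \sup_{E=E^\top,\ \|E\|\le1}\ \lim_{\epsilon\downarrow0}\frac{d\big(S,S+\epsilon(ES+SE)\big)}{\epsilon}.$$

**Theorem 2.** For every $\eta>0$, there are a linear implementation $\mathcal I$ and a constant $\kappa$ such that

$$\|\mathcal I[\hat{\mathbf S}]-\mathcal H(S)\|\le(2\Lambda+\eta)\,\epsilon+\kappa\epsilon^2\tag{7}$$

for all $S\in\mathcal F$, all lengths, and all $\hat S_t=S+E_tS+SE_t$ with $\|E_t\|\le\epsilon\le1$.

Suppose further that $\mathcal F$ is generated by one graph with eigenvalues $\lambda_1,\dots,\lambda_N$.

(a) If $\lambda_i+\lambda_j\ne0$ for all $i,j$, then $2\Lambda$ can be replaced by the optimal value $\Lambda$.

(b) If $F=1$ and $|\lambda+\mu|\,|h(z,\lambda)-h(z,\mu)|\le2C|\lambda-\mu|$ for $|z|=1$ and $\lambda,\mu\in[-1,1]$, then $\Lambda\le2C\sqrt N$.

*Proof.* See Appendix D. ∎

This implementation uses additional communication rounds, and $\kappa$ depends on the filter, on $\mathcal F$ and on $\eta$.

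### 4.3 General Perturbations

Some perturbation sets, such as single link failures, are much smaller than any norm ball containing them. For these we want a bound in terms of the static errors of the graphs that actually occur. Define

$$c_a=\binom{2a}{a}4^{-a},\qquad G_T=\sum_{a=0}^{T-1}c_a^2=\frac1\pi\ln T+O(1).$$

The $c_a$ are the Taylor coefficients of $(1-z)^{-1/2}$. The following scheme spreads each tap over all the graphs present between its input time and its output time:

$$[\mathcal L[\mathbf S]X]_t=\sum_{a,b\ge0,\ a+b<T}c_ac_b\sum_{k=0}^KS_{t-b}^kX_{t-b-a}H_{k,a+b}.\tag{8}$$

At each step, the nodes shift their last $T$ inputs over the current graph and store the contributions to later outputs. This takes $K$ rounds, with $TF$ numbers per message.

**Theorem 3.** (a) For every filter bank of window $T$, the scheme $\mathcal L$ is an implementation. Any two graph sequences satisfy

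$$\|\mathcal L[\hat{\mathbf S}]-\mathcal L[\mathbf S]\|\le G_T\max_td(S_t,\hat S_t).\tag{9}$$

(b) For every $T$ there is a scalar filter of window $T$ with the following property. For each $n\ge T$, there are an unweighted directed path $S$ and graphs $\hat S_0,\dots,\hat S_{n-1}$, each missing one edge of $S$, such that $d(S,\hat S_t)\le1$ and every implementation satisfies

$$\|\mathcal I[\hat{\mathbf S}]-\mathcal H(S)\|\ge G_T\sqrt{1-(T-1)/n}.\tag{10}$$

For undirected paths, with $S$ equal to the identity minus half the Laplacian, the same holds with $G_T/2$.

(c) For all $L\ge1$ and $\theta>0$, there is an $L$-layer ReLU GTCNN on these directed paths whose layers have norm at most one and satisfy $d(S,\hat S_t)\le\theta$. Every implementation of the whole network, in the sense of Definition 1, has error at least

$$\frac{LG_T\theta}{(1+G_T\theta)^L}\sqrt{1-(T-1)/n}.$$

*Proof.* See Appendix E. ∎

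Parts (a) and (b) identify the optimal factor as $G_T$ for every $T$. For networks with layer norms at most one and static layer errors at most $\theta$, Corollary 1 gives the upper bound $(1+G_T\theta)^L-1$. By (c), their optimal first-order constant is exactly $LG_T$.

**Comparison with alternative bounds.**

*GTCNN [1].* The constant there is $2C(1+\delta T\sqrt N)$ for a fixed perturbation, where $\delta$ measures eigenvector misalignment. With the integral Lipschitz condition imposed at all temporal frequencies, Theorem 2 gives $4C\sqrt N+\eta$ for perturbations that change at every step. Any sharper bound on $\Lambda$ carries over as well. We also do not diagonalize the temporal shift, which is impossible for the directed line.

*Graph recurrent networks [3].* That bound concerns a different architecture and grows with the sequence length. All our upper bounds are uniform in it.

*Space-time networks [5].* That bound is a first-order mean-square estimate for independent link losses. It assumes a Lipschitz response in one frequency variable per time step. Bounds (4) and (9) are worst-case and non-asymptotic, and they use only the behavior of the filter on fixed graphs.

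## 5 Examples

**An optimal predictor.** Take $S=0$, $A=B=I$, and

$$h(z,\lambda)=\tfrac1{10}(2-z)^2\lambda+\tfrac1{10}(2+z)^2\lambda^2.$$

On the unit circle $|H_1|+|H_2|=1$, so $\Omega=1$. With one node, $\hat S_t=(-1)^t$ and $X_t=1$, the direct recursion outputs $0.9(-1)^t+0.9$ for $t\ge2$. Its dynamic error is therefore at least $0.9\sqrt2>1.27$.

By the Cauchy–Schwarz inequality, $Q(z)=\operatorname{diag}(1,|2+z|^2/10)$ satisfies inequality (14) of Appendix B with right side $\|X\|^2$. Its spectral factor is $W(z)=\operatorname{diag}(1,1+z/2)$. This first-order predictor reduces the dynamic error to exactly one.

**A moving failure.** For $T=2$, the filter in Theorem 3(b) is $\frac34\lambda+\frac12z\lambda^2$. A fixed broken link causes an error of at most $\left\|\left(\begin{smallmatrix}3/4&1/2\\1/2&0\end{smallmatrix}\right)\right\|=1$. A failure that travels with the signal causes an error approaching $G_2=5/4$. For the windows used in the forecasting experiments of [1], $G_6\approx1.62$ and $G_{10}\approx1.79$.

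## 6 Conclusion

We determined the stability cost of the temporal window over all distributed implementations of a graph-time filter. Under norm-bounded perturbations there is no cost, and predictive message passing approaches the optimum with no extra communication. Under general perturbations the cost is exactly Landau's constant.

Two questions remain open. We do not know whether the factor two in Theorem 2 is necessary. For two arbitrary graph sequences that are close in norm, we also do not know whether each filter's own static Lipschitz constant can be matched up to a factor independent of $T$.

## Appendix A: Proofs of Propositions 1 and 2

We use two classical results in the appendices.

- *Von Neumann's inequality* [21]. For matrices $M_k$ and a contraction $E$, we have $\|\sum_kM_k\otimes E^k\|\le\max_{|\lambda|=1}\|\sum_kM_k\lambda^k\|$.
- *Matrix Fejér–Riesz factorization* [20]. Let $Q(z)$ be a matrix trigonometric polynomial of degree at most $m$ with real coefficients, positive definite for $|z|=1$. Then $Q(z)=W(z)Q_0W(z)^*$ on the circle, for a predictor $W$ of order $m$ and a constant matrix $Q_0\succ0$.

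**Proposition 1.** Let $\zeta=e^{2\pi i/T}$ and $\Upsilon(\lambda)=\frac1T\sum_{j<T}\lambda^j$. Put

$$g(z,\lambda)=\lambda\sum_{l<T}z^l\,\Upsilon(\zeta^{-l}\lambda)^2.$$

For $|\lambda|=1$ we have $\sum_l|\Upsilon(\zeta^{-l}\lambda)|^2=1$, so $|g|\le1$ on the torus. In the model of all triples $(0,I,I)$, von Neumann's inequality gives $\Omega\le1$.

Take $\hat S_{T-1-l}=\zeta^l$ and $X_{T-1-l}=\zeta^{-l}$ for $0\le l<T$. The direct recursion gives $Y_{T-1}=T$, while $\|X\|=\sqrt T$ and the nominal output is zero.

To obtain a real example with $N=F=2$, replace each complex number $x+iy$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. This preserves sums, products and ratios of norms. The new frequency response is unitarily equivalent to $\operatorname{diag}\big(g(z,\lambda),\overline{g(\bar z,\bar\lambda)}\big)$, so $\Omega\le1$ still holds. ∎

**Proposition 2.** The middle equation of (3) is equivalent to

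$$(V^+*W)_t=S_t\,(V*W)_t.\tag{11}$$

If $S_t=S$, then $(V^+-SV)*W=0$. Convolution with $W$ is injective because $W_0=I$. Hence $V_{k,t}=S^kX_t$ and $Y=\mathcal H(S)X$.

Each step of (3) consists of $K$ multiplications of an $N\times F$ matrix by $S_t$, together with causal operations that act identically on each row. This gives the reachability condition, the message count and permutation equivariance. ∎

## Appendix B: Proof of Theorem 1

We prove a lemma that will also serve for Theorem 2. Fix an integer $K'\ge1$ and real $F\times F$ matrix polynomials $C_{ab}(z)$ of degree less than $T$, for $0\le a,b<K'$.

For a triple $(S,A,B)\in\mathcal M$, a *pair* $(X,D)$ consists of $X\in\mathbb C^{N\times F}$ and $D=[D_0,\dots,D_{K'-1}]$ with $D_b\in\mathbb C^{p\times F}$. It determines

$$V_0=X,\qquad V_{b+1}=SV_b+AD_b,\qquad R_z=\sum_{a,b}S^aAD_bC_{ab}(z).\tag{12}$$

Put $V=[V_0,\dots,V_{K'-1}]$ and $\Sigma=(BV)^*BV-D^*D$. The Hermitian matrix $\Sigma$ has size $K'F$, whatever the size of the graph.

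**Lemma 1.** Assume that $\|R_z\|\le\omega\|X\|$ for every triple, every $|z|=1$, and every pair with $D=EBV$ for a real contraction $E$. Then, for every $\gamma>\omega$ and $m\ge0$, there is a predictor $W$ of order $m$ and size $K'F$ with the following property.

For any triple, let $X$ and $D$ be streams, and define $V_t$ from $(X_t,D_t)$ by (12). If $(D*W)_t=E_tB(V*W)_t$ for real or complex contractions $E_t$, then

$$\Big\|\sum_{a,b}S^aA\,(D_b*C_{ab})\Big\|\le\rho\gamma\|X\|.$$

*Proof.* **Step 1: complex contractions.** Suppose $D=EBV$ for a complex contraction $E$. Put

$$\iota Y=\begin{pmatrix}Y\\-iY\end{pmatrix},\qquad E^{\rm r}=\begin{pmatrix}\operatorname{Re}E&-\operatorname{Im}E\\\operatorname{Im}E&\operatorname{Re}E\end{pmatrix}.$$

The real matrix $E^{\rm r}$ is a contraction, and $E^{\rm r}\iota Y=\iota EY$. Apply the hypothesis to $(\iota X,\iota D)$ on the direct sum of two copies of the triple. This gives $\|R_z\|\le\omega\|X\|$, so the hypothesis holds for complex contractions too.

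**Step 2: one frequency.** Fix $|z|=1$. We claim that there is $Q\succ0$ such that all triples and all pairs satisfy

$$\|R_z\|^2+\operatorname{tr}(Q\Sigma)\le\gamma^2\|X\|^2.\tag{13}$$

Let $\mathcal C$ be the set of points $(\Sigma,s)$, with $s=\|R_z\|^2-\gamma^2\|X\|^2$, obtained from all triples and all pairs with $\|X\|^2+\|D\|^2=1$. It is a bounded subset of a finite-dimensional real space.

The set $\mathcal C$ is convex. Given two pairs, scale them by $\sqrt\alpha$ and $\sqrt{1-\alpha}$ and stack them on the direct sum of their triples. This produces the convex combination of their points.

We show that the closure of $\mathcal C$ misses the cone $\mathcal K=\{(\Sigma,s):\Sigma\succeq0,\ s\ge0\}$. Suppose a point of $\mathcal C$ has $\Sigma\succeq-\delta^2I$. Then $D^*D\preceq(BV)^*BV+\delta^2I$. Hence the map $(BVv,\delta v)\mapsto Dv$ extends to a contraction $[E\ \ E']$, and

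$$D=EBV+\delta E'.$$

The matrix $E'$ has $K'F$ columns, so its Frobenius norm is at most $\sqrt{K'F}$.

Compare with the pair $(X,D^\circ)$, where $D_b^\circ=EB(S+AEB)^bX$. It satisfies $D^\circ=EBV^\circ$, so Step 1 applies to it. Induction on $b$ in (12) gives $\|D-D^\circ\|=O(\delta)$. Therefore

$$\|R_z\|\le\omega\|X\|+O(\delta),\qquad\|D\|=O(\|X\|+\delta),$$

with constants uniform over $\mathcal M$. For small $\delta$, the second estimate and the normalization force $\|X\|\ge\kappa_0$ for a constant $\kappa_0>0$. The first estimate then gives $s\le-(\gamma^2-\omega^2)\kappa_0^2+O(\delta)$. So no sequence in $\mathcal C$ converges to a point of $\mathcal K$.

Strictly separate the compact convex set $\overline{\mathcal C}$ from the closed convex cone $\mathcal K$. This gives $Q\succeq0$ and $\vartheta\ge0$ with

$$\sup_{\mathcal C}\big(\operatorname{tr}(Q\Sigma)+\vartheta s\big)<0.$$

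Since $\mathcal C$ is bounded, the inequality survives a small increase that makes $Q\succ0$ and $\vartheta>0$. Dividing by $\vartheta$ and using homogeneity proves (13).

For each triple, (13) is a linear matrix inequality in $Q$. It is additive over direct sums, so it suffices to impose it on generators of $\mathcal M$.

**Step 3: all frequencies.** Let $\nu=m+T$ and $z_j=e^{2\pi ij/\nu}$ for $0\le j<\nu$. Let $Q^{(j)}\succ0$ satisfy (13) at $z_j$. For $|z|=1$, put

$$\psi(y)=\sum_{r=0}^my^r,\qquad w_j(z)=\frac{|\psi(\bar zz_j)|^2}{(m+1)^2},\qquad Q(z)=\sum_jw_j(z)Q^{(j)}.$$

For a vector polynomial $g(y)=\sum_{r<\nu}g_ry^r$, the discrete Parseval identity and the Cauchy–Schwarz inequality give

$$\sum_j\|g(z_j)\|^2=\nu\sum_r\|g_r\|^2\ge\|g(z)\|^2.$$

The equality for $g(y)=\psi(\bar zy)$ gives $\sum_jw_j(z)=\rho^2$. For a fixed pair, $g(y)=\psi(\bar zy)R_y$ has degree less than $\nu$. The inequality then gives $\|R_z\|^2\le\sum_jw_j(z)\|R_{z_j}\|^2$.

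Summing the inequalities (13) with weights $w_j(z)$, we obtain for all pairs and all $|z|=1$

$$\|R_z\|^2+\operatorname{tr}(Q(z)\Sigma)\le\rho^2\gamma^2\|X\|^2.\tag{14}$$

Here $Q(z)$ is positive definite and has degree at most $m$. Applying (14) at $\bar z$ to $(\bar X,\bar D)$ shows that $\overline{Q(\bar z)}$ also satisfies it. By averaging the two, we may assume that $Q$ has real coefficients.

Factor $Q=WQ_0W^*$ by the Fejér–Riesz theorem. Then (14) becomes

$$\|R_z\|^2+\|BVW(z)Q_0^{1/2}\|^2\le\rho^2\gamma^2\|X\|^2+\|DW(z)Q_0^{1/2}\|^2.\tag{15}$$

**Step 4: the time domain.** Take streams as in the statement and put $U=D*W$. Extend $X$ and $U$ by zero for $t\ge n$. Extend $D$ by $D=U*W^{-1}$ and $V$ by (12). This changes nothing for $t<n$. All the streams are absolutely summable, since $W^{-1}$ is analytic near the closed unit disc.

Put $M=V*W$ and $R=\sum_{a,b}S^aA(D_b*C_{ab})$. At each $z$, apply (15) to the pair $(\sum_tX_tz^t,\sum_tD_tz^t)$, and integrate over the circle. Parseval's identity gives

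$$\|R\|^2+\sum_t\|BM_tQ_0^{1/2}\|^2\le\rho^2\gamma^2\|X\|^2+\sum_t\|U_tQ_0^{1/2}\|^2.$$

For $t<n$ we have $U_tQ_0^{1/2}=E_t\,(BM_tQ_0^{1/2})$, and for $t\ge n$ we have $U_t=0$. Each term of the sum on the right is thus at most the corresponding term on the left. Hence $\|R\|\le\rho\gamma\|X\|$. ∎

**Proof of Theorem 1.** Take $K'=K$ and $C_{ab}=H_{a+b+1}$, where $H_k=0$ for $k>K$. From (12), $V_k-S^kX=\sum_{a+b=k-1}S^aAD_b$. Therefore

$$R_z=\sum_{k=0}^K(V_k-S^kX)H_k(z).\tag{16}$$

If $D=EBV$, then $V_k=\hat S^kX$ with $\hat S=S+AEB$, and $R_z=(h(z,\hat S)-h(z,S))X$. So Lemma 1 applies with $\omega=\Omega$. Let $W$ be the predictor it provides.

Run (3) on $\hat S_t=S+AE_tB$, and define the stream $D$ by $(D*W)_t=E_tB(V*W)_t$. Equation (11) gives $(V^+-SV-AD)*W=0$, so $V^+=SV+AD$. Thus (12) holds at every time.

As in (16), the output error is $\sum_{a,b}S^aA(D_b*C_{ab})$, and Lemma 1 gives (4). Letting $m\to\infty$ and $\gamma\downarrow\Omega$ gives the upper bound in (5). Constant sequences give the lower bound. ∎

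## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** Let each layer implementation have error at most $\omega$, and hence norm at most $\beta+\omega$. The nominal signals satisfy $\|X^{(\ell)}\|\le\beta^\ell\|X\|$. The error $\xi_\ell$ after layer $\ell$ therefore obeys

$$\xi_\ell\le(\beta+\omega)\xi_{\ell-1}+\omega\beta^{\ell-1}\|X\|,\qquad\xi_0=0.$$

Induction gives $\xi_\ell\le((\beta+\omega)^\ell-\beta^\ell)\|X\|$. Theorem 1 supplies $\omega=\rho\gamma$. ∎

**Corollary 2.** Use the model of all triples $(0,rI,I)$ with $r=1+1/K$. By the maximum principle for $\lambda^Kh(z,1/\lambda)$, we have $\|h(z,\lambda)\|\le r^K\le e$ for $|\lambda|=r$. Von Neumann's inequality then gives $\Omega\le e+1<4$.

Apply Theorem 1 with $m=T$ and $\gamma=4$. Its proof allows complex contractions. Hence $\|\mathcal P_W[\mathbf S']-\mathcal H(0)\|\le4\sqrt2<6$ for every complex sequence with $\|S'_t\|\le r$.

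Let $\epsilon=\max_t\|\hat S_t-S_t\|>0$. The operator polynomial

$$y\mapsto\mathcal P_W[\mathbf S+y(\hat{\mathbf S}-\mathbf S)]-\mathcal H(0)$$

has norm at most $6$ for complex $y$ within distance $1/(K\epsilon)$ of $[0,1]$. By Cauchy's estimate, its derivative has norm at most $6K\epsilon$ on $[0,1]$. Integrating proves the claim. ∎

## Appendix D: Proof of Theorem 2

**The first-order response.** Take $K'=K+1$ and define $C_{ab}$ by

$$\sum_{a,b}C_{ab}(z)\lambda^a\mu^b=(\lambda+\mu)\sum_{a,b}H_{a+b+1}(z)\lambda^a\mu^b.$$

Write $\mathcal JE=ES+SE$. The derivative of $h(z,\cdot)$ at $S$ in the direction $\mathcal JE$ is

$$X\mapsto\sum_{a,b}S^aES^bXC_{ab}(z).\tag{17}$$

Its norm is at most $\Lambda$ for every real contraction $E$. Indeed, it is a block of the corresponding map for $S\oplus S$ and the symmetric contraction $\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$.

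For a predictor $W$ and sequences $\mathbf E,\mathbf S$, define an operator $\mathcal T_W[\mathbf E;\mathbf S]$ as follows. Given $X$, set $V_{b,t}=S_t^bX_t$, solve $(D*W)_t=E_t(V*W)_t$, and output $\sum_{a,b}(S_t^aD_{b,t})_t*C_{ab}$. This operator is linear in $\mathbf E$.

Apply Lemma 1 to the model generated by the triples

$$\Big(S\oplus S,\ \begin{pmatrix}I\\0\end{pmatrix},\ \begin{pmatrix}0&I\end{pmatrix}\Big),\qquad S\in\mathcal F.$$

Direct sums of these triples have the same form after relabeling the nodes. In this model $BV_b=S^bX'$, where $X'$ is the lower half of $X$. When $D=EBV$, the only nonzero block of $R_z$ is (17) applied to $X'$. So the hypothesis holds with $\omega=\Lambda$.

Fix $\eta'>0$. Taking $m$ large and $\gamma$ close to $\Lambda$, we obtain $W$ such that

$$\|\mathcal T_W[\mathbf E;S]\|\le(\Lambda+\eta')\max_t\|E_t\|\qquad\text{for all }S\in\mathcal F.\tag{18}$$

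**An approximate inverse of $\mathcal J$.** Consider $\mathcal J$ on matrices with the operator norm. We have $\|\mathcal J\|\le2$, and $e^{is\mathcal J}E=e^{isS}Ee^{isS}$ is an isometry for real $s$. Hence the function

$$\chi_0(u)=\frac{\sin ru}{ru}=\frac1{2r}\int_{-r}^re^{isu}\,ds$$

satisfies $\|\chi_0(\mathcal J)\|\le1$ and $\|\mathcal J\chi_0(\mathcal J)\|\le1/r$.

Take $r$ large and truncate the Taylor series of $\chi_0$. This gives a real polynomial $\chi$, independent of $S$, with

$$\chi(0)=1,\qquad\|\chi(\mathcal J)\|\le1+\eta',\qquad\|\mathcal J\chi(\mathcal J)\|\le\eta'.$$

Write $1-\chi(u)=u\,q(u)$ and $q(\lambda+\mu)=\sum_{i,j}q_{ij}\lambda^i\mu^j$.

**The implementation.** Put $\mathcal U=\mathcal T_W-\mathcal T_I$. If $\mathbf E$ is constant, then $D=EV$ for every predictor, so $\mathcal U[\mathbf E;\mathbf S]=0$ for every $\mathbf S$.

Let $\mathbf S$ act on streams by multiplication by $S_t$ at time $t$, and define

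$$\mathcal I[\mathbf S]=\mathcal P_I[\mathbf S]+\sum_{i,j}q_{ij}\,\mathbf S^i\,\mathcal U[\mathbf S;\mathbf S]\,\mathbf S^j.$$

The sum vanishes on constant sequences. The scheme uses only multiplications by the current shift and causal local convolutions. It is therefore an implementation.

Let $\hat S_t=S+\mathcal JE_t$. By linearity in the first argument, $\mathcal U[\hat{\mathbf S};\hat{\mathbf S}]=\mathcal U[\mathcal J\mathbf E;\hat{\mathbf S}]$. Replacing every other occurrence of $\hat{\mathbf S}$ in the sum by $S$ costs $O(\epsilon^2)$. This is uniform in the graph and the length, because each term is a fixed finite composition of bounded shifts and absolutely summable convolutions.

A constant $S$ commutes with convolutions, so the sum equals $\mathcal U[(1-\chi(\mathcal J))\mathbf E;S]+O(\epsilon^2)$. Expanding $\hat S_t^k$ also gives $\mathcal P_I[\hat{\mathbf S}]-\mathcal H(S)=\mathcal T_I[\mathbf E;S]+O(\epsilon^2)$. Together,

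$$\mathcal I[\hat{\mathbf S}]-\mathcal H(S)=\mathcal T_I[\chi(\mathcal J)\mathbf E;S]+\mathcal T_W[(1-\chi(\mathcal J))\mathbf E;S]+O(\epsilon^2).\tag{19}$$

For any sequence $\mathbf E'$, the operator $\mathcal T_I[\mathbf E';S]$ is the derivative of the direct recursion in the direction $\mathcal J\mathbf E'$. Its norm is at most $\kappa_1\max_t\|\mathcal JE_t'\|$, where $\kappa_1=\sum_{k,l}k\|H_{kl}\|$.

By this bound and (18), the first-order part of (19) has norm at most $\big(\kappa_1\eta'+(\Lambda+\eta')(2+\eta')\big)\epsilon$. Choosing $\eta'$ small proves (7).

**Part (a).** The map $\mathcal J$ is diagonalizable, and its eigenvalues are the finitely many nonzero numbers $\lambda_i+\lambda_j$. Choose instead a polynomial $\chi$ that vanishes at these numbers and has $\chi(0)=1$. Then $\chi(\mathcal J)=0$ in (19), and (18) gives the claim. Constant sequences show that $\Lambda$ is optimal.

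**Part (b).** Every member of $\mathcal F$ has at most $N$ spectral projections $\Pi_i$. The map (17) equals $\sum_{i,j}\theta_{ij}\Pi_iE\Pi_j$, where $\theta_{ij}$ is $\lambda_i+\lambda_j$ times the divided difference of $h(z,\cdot)$ at $\lambda_i,\lambda_j$. By hypothesis, $|\theta_{ij}|\le2C$.

For each $i$ and each vector $x$, we have $\|\Pi_iE\sum_j\theta_{ij}\Pi_jx\|\le2C\|x\|$. Summing squares over $i$ gives $\Lambda\le2C\sqrt N$. ∎

## Appendix E: Proof of Theorem 3

**Upper bound.** Squaring $(1-z)^{-1/2}$ gives $\sum_{a+b=l}c_ac_b=1$. Hence (8) equals (1) on a fixed graph. Each term uses one graph, present between its input time and its output time, so $\mathcal L$ is an implementation.

Let $\Delta_{\tau,l}$ be the map $X\mapsto\sum_k(\hat S_\tau^k-S_\tau^k)XH_{kl}$, with $\Delta_{\tau,l}=0$ for $l\ge T$. The block matrix $[\Delta_{\tau,a+b}]_{0\le b,a<T}$ is the submatrix of $\mathcal H(\hat S_\tau)-\mathcal H(S_\tau)$ with input times $T-1-a$ and output times $T-1+b$. Its norm is thus at most $\bar d=\max_td(S_t,\hat S_t)$.

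For streams $X$ and $Y$, extended by zero,

$$\begin{aligned}
\big|\langle(\mathcal L[\hat{\mathbf S}]-\mathcal L[\mathbf S])X,Y\rangle\big|
&=\Big|\sum_\tau\sum_{a,b<T}\langle\Delta_{\tau,a+b}(c_aX_{\tau-a}),\,c_bY_{\tau+b}\rangle\Big|\\
&\le\bar d\sum_\tau\Big(\sum_{a<T}c_a^2\|X_{\tau-a}\|^2\Big)^{1/2}\Big(\sum_{b<T}c_b^2\|Y_{\tau+b}\|^2\Big)^{1/2}\\
&\le\bar d\,G_T\|X\|\|Y\|.
\end{aligned}$$

This proves (a).

**Landau's extremal function.** We recall the construction in [11]. The polynomial $c(z)=\sum_{a<T}c_az^a$ has positive, strictly decreasing coefficients. By the Eneström–Kakeya theorem, it has no zeros in the closed unit disc. Hence

$$\varphi(z)=\frac{z^{T-1}c(1/z)}{c(z)}=\sum_j\varphi_jz^j$$

is analytic there and has modulus one on the circle. Put $g_l=\varphi_{T-1-l}$ for $l<T$, and $g_l=0$ otherwise. We need three facts.

1. *The Hankel matrix $\Gamma=[g_{a+b}]_{a,b<T}$ is a contraction.* With its rows reversed, it is a section of the Toeplitz matrix of multiplication by $\varphi$.
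2. *We have $\sum_lg_l=G_T$.* The sum is the coefficient of $z^{T-1}$ in $\varphi(z)/(1-z)$. Since $c(z)^2\equiv1/(1-z)$ modulo $z^T$, it is also that coefficient in $\varphi(z)c(z)^2=z^{T-1}c(1/z)c(z)$. This coefficient is $\sum_{a<T}c_a^2$.
3. *We have $g_l>0$ for $l<T$.* Modulo $z^T$, we have $1/c(z)\equiv(1-z)^{1/2}=\sum_iu_iz^i$. Here $u_0=1$, $u_i<0$ for $i\ge1$, and $\sum_{i\le j}u_i=c_j$. So for $j<T$,
$$\varphi_j=\sum_{i\le j}u_i\,c_{T-1-j+i}\ge c_{T-1-j}\,c_j>0.$$

**Directed paths.** On nodes $0,\dots,n$, let $S\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $S\mathbf e_n=0$. Take the filter $h(z,\lambda)=\sum_lg_lz^l\lambda^{l+1}$. Obtain $\hat S_t$ by deleting the edge from $t$ to $t+1$.

The difference $S^k-\hat S_t^k$ maps $\mathbf e_{t-a}$ to $\mathbf e_{t+1+b}$ when $a,b\ge0$, $a+b+1=k$, and both nodes exist. It annihilates all other basis vectors. So the nonzero part of $h(z,S)-h(z,\hat S_t)$ is a submatrix of $[z^bg_{a+b}z^a]$. By Fact 1, $d(S,\hat S_t)\le1$.

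Use the input $X_t=\mathbf e_t$ for $0\le t<n$, so that $\|X\|=\sqrt n$. By Fact 2, the nominal output at $(t+1,t)$ equals $G_T$ for $T-1\le t<n$.

A token placed at node $u$ in step $u$ is at a node at most $t$ at the end of step $t\ge u$. This follows by induction, because the edge from $t$ to $t+1$ is missing during step $t$. Thus no position $(t+1,t)$ is reachable from the support of $X$.

Every implementation therefore gives the same outputs at these positions for $X$ and for $\alpha X$, where $0<\alpha<1$. The nominal outputs differ by $(1-\alpha)G_T$ at $n-T+1$ of them. If $\omega$ denotes the left side of (10), the triangle inequality gives

$$(1-\alpha)\,G_T\sqrt{n-T+1}\le\omega\,(1+\alpha)\sqrt n.$$

Letting $\alpha\downarrow0$ proves (10).

**Undirected paths.** Use nodes $-T,\dots,n+T$, and let $S$ be the identity minus half the Laplacian. Define $\hat S_t$ in the same way after deleting the edge $\{t,t+1\}$. Take $h(z,\lambda)=\sum_lg_lz^l\,\mathsf T_{l+1}(\lambda)$, where $\mathsf T_k$ is the Chebyshev polynomial of the first kind.

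The Chebyshev recurrence gives $\mathsf T_k(S)\mathbf e_i=\frac12(\mathbf e_{i-k}+\mathbf e_{i+k})$, with indices reflected half a step beyond each end of the path. For $\hat S_t$, indices are also reflected at $t+\frac12$. For $k\le T$, no index meets both an end and the cut.

For $a+b+1=k$, the difference $\mathsf T_k(S)-\mathsf T_k(\hat S_t)$ thus maps $\mathbf e_{t-a}$ to $\frac12(\mathbf e_{t+1+b}-\mathbf e_{t-b})$, and maps $\mathbf e_{t+1+a}$ to the negative of this vector. It annihilates the other basis vectors. The nonzero part of the static difference is

$$\frac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\otimes[z^bg_{a+b}z^a],$$

which is a contraction. With the same input, the nominal output at $(t+1,t)$ is $G_T/2$. The reachability argument is unchanged, and this completes (b).

**GTCNNs.** On the directed path, give each layer the filter $h_\theta=(1+\theta h)/(1+\theta G_T)$. By Facts 2 and 3, its norm is at most one. Its static error for each $\hat S_t$ is at most $\theta$.

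All coefficients, and the inputs $X$ and $\alpha X$, are nonnegative. On the nominal graph the ReLU therefore acts as the identity, and the network applies the filter $h_\theta^L$. Coefficient by coefficient, this filter is at least $L\theta h/(1+\theta G_T)^L$.

The nominal output for $X$ at $(t+1,t)$ is thus at least $LG_T\theta/(1+G_T\theta)^L$ for $T-1\le t<n$. Comparing $X$ with $\alpha X$ as above proves (c). ∎
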